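# Low Rank Least Change Secant Updates for Structured Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasi-Newton iteration for $n$ equations costs $O(n^2)$ operations as long as each update of the Jacobian approximation has low rank. Building structure into a least change update can forfeit this saving. Prescribing only the diagonal raises the rank of the Frobenius norm update from 1 to $n$. We ask how low the rank can be made when a fixed inner product measuring the change is chosen for that purpose.

If at most $d$ entries of each row are prescribed, in any positions, we give an inner product whose update has rank at most $2d+1$. For all large $n$, some such pattern allows no smaller rank in any inner product. For a prescribed diagonal and $n\ge3$ the optimal rank is 3. For an arbitrary affine structure, the optimal rank is polynomially equivalent to the least number of terms in a Sylvester equation describing the normal space. In particular, any $m$ linear constraints can be imposed with rank at most $4^m$, whatever $n$ is. Under the usual local hypotheses we obtain a q-superlinearly convergent method that uses $d$ computed Jacobian entries per row and takes $O(dn^2)$ arithmetic operations per iteration.

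## 1. Introduction

Consider the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n,\ \text{ find } x_* \text{ with } F(x_*)=0. \tag{1.1}$$

A quasi-Newton method holds a matrix $A$ in place of the Jacobian $J(x)$ and takes the step $s=-A^{-1}F(x)$. It then revises $A$ to meet the secant equation

$$A_+s=y,\qquad y=F(x+s)-F(x). \tag{1.2}$$

Prior knowledge about $J$ is expressed by keeping the approximations in an affine set $\mathcal A$, whose parallel subspace we call $S$. Dennis and Schnabel [10] derived the principal updates in a uniform way from the problem

$$\min_{A_+\in\mathcal A}\|A_+-A\|\quad\text{subject to (1.2)}, \tag{1.3}$$

posed in a Frobenius or weighted Frobenius norm.

At the end of their paper they report an objection of McCord and Heath. When $A_+-A$ has rank $k$, a QR factorization of $A$ can be revised in $O(kn^2)$ operations [15]. Structure may make the rank large, so that every step needs a new factorization. Dennis and Schnabel therefore suggest that a little knowledge of the Jacobian may be best ignored, and they propose identifying the types of structure for which the choice can be decided.

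The rank, however, depends on the norm as well as on the structure. Dennis and Walker [11] showed that local superlinear convergence holds for any inner product norm. As far as we know, this freedom has been used for scaling and invariance [3], [10], [21], but not to reduce the rank. The cost of refactoring has been attacked instead by updating the factors directly, as in Dennis and Marwil [8]. We ask: *what is the least rank of a least change update that keeps a given structure, over all inner products?*

In section 2 we write down the update for a general inner product. In section 3 we characterize the structures that admit updates of bounded rank. In section 4 we treat prescribed entries, where the answers are sharp. In section 5 we give an algorithm for problems in which some entries of $J(x)$ are computed at each iterate, and we discuss its limitations.

Components carry superscripts, and $\varepsilon_i$ is the $i$th unit vector. The diagonal matrix with diagonal $v$ is $D_v$, and $\circ$ is the entrywise product. On the space $L(\mathbb R^n)$ of $n\times n$ matrices, adjoints and orthogonality refer to $\langle M,M'\rangle=\operatorname{trace}(M^TM')$ unless we say otherwise. The orthogonal projector onto $S$ is $P_S$, and a superscript $+$ denotes a pseudoinverse. We assume $S\ne\{0\}$.

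## 2. Deriving the least change update for a general inner product

Call a linear operator $\Phi$ on $L(\mathbb R^n)$ a *weight* for $S$ if it is self-adjoint and positive semidefinite and has range $S$. A weight defines the inner product $\langle M,M'\rangle_\Phi=\langle\Phi^+M,M'\rangle$ on $S$, and every inner product on $S$ arises in this way. The Frobenius norm corresponds to $\Phi=P_S$. We write $\kappa(\Phi)$ for the ratio of the largest to the smallest nonzero eigenvalue of $\Phi$.

**Lemma 2.1:** Let $\Phi$ be a weight for $S$, let $A\in\mathcal A$ and $s\ne0$, and define the matrix $\mathcal P$ by $\mathcal Pv=\Phi(vs^T)s$. If $v$ is any least squares solution of $\mathcal Pv=y-As$, then

$$A_+=A+\Phi(vs^T) \tag{2.1}$$

is the unique matrix nearest to $A$ in $\|\cdot\|_\Phi$ among those in $\mathcal A$ that minimize $\|A_+s-y\|_2$. Every matrix $\Phi(vs^T)$ occurs as the correction for some $y$.

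**Proof:** Define $\Gamma:S\to\mathbb R^n$ by $\Gamma M=Ms$. For $M\in S$,

$$\langle\Phi(vs^T),M\rangle_\Phi=\langle vs^T,M\rangle=v^TMs.$$

So the adjoint of $\Gamma$ for the $\Phi$ inner product is $\Gamma^*v=\Phi(vs^T)$, and $\mathcal P=\Gamma\Gamma^*$. The minimum norm least squares solution of $\Gamma C=y-As$ is therefore $\Gamma^*v$. For the last statement take $y=As+\mathcal Pv$. ∎

For $\Phi=P_S$ this is the formula of [10, Theorem 3.2]. The lemma shows that the quantities to study are

$$\rho(\Phi)=\max_{v,s}\ \operatorname{rank}\Phi(vs^T),\qquad \rho(S)=\min\{\rho(\Phi):\Phi\text{ is a weight for }S\}.$$

Broyden's update [5] has $\rho(\Phi)=1$, and Powell's symmetric update [18] has $\rho(\Phi)=2$. If only the trace is prescribed and $n\ge2$, then $P_S(vs^T)=vs^T-(v^Ts/n)I$, so the Frobenius norm already gives rank $n$.

## 3. Characterizing the structures with low rank updates

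By a *term* we mean a map $X\mapsto BXC$ or $X\mapsto BX^TC$, where all the matrices may be rectangular. A *Sylvester operator of length* $k$ is a sum of $k$ terms. The adjoint of a term is a term, and so is the composition of two terms. A Sylvester operator of length $k$ sends rank one matrices to matrices of rank at most $k$. We first prove a converse for self-adjoint operators.

**Lemma 3.1:** If $\Phi$ is self-adjoint and $\rho(\Phi)=r$, then $\Phi$ is a Sylvester operator of length at most $4r^2+6r$.

**Proof:** Choose $v_0,s_0$ so that $M_0=\Phi(v_0s_0^T)$ has rank $r$, and let $M_0=\sum_{a=1}^r\sigma_aw_az_a^T$ be its singular value decomposition. Let $Z_1$ and $Z_2$ have columns $w_a$ and $z_a$ respectively, and put $P_i=I-Z_iZ_i^T$. Every $M$ of rank at most $r$ near $M_0$ satisfies the Schur complement identity

$$P_1MP_2=(P_1MZ_2)(Z_1^TMZ_2)^{-1}(Z_1^TMP_2). \tag{3.1}$$

Apply this to

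$$M=\Phi\big((v_0+\alpha v)(s_0+\beta s)^T\big)=M_0+\alpha M_1+\beta M_2+\alpha\beta\,\Phi(vs^T),$$

where $M_1=\Phi(vs_0^T)$ and $M_2=\Phi(v_0s^T)$. The outer factors on the right of (3.1) vanish at $\alpha=\beta=0$. Comparing coefficients of $\alpha\beta$ gives

$$P_1\Phi(vs^T)P_2=\sum_{a=1}^r\sigma_a^{-1}P_1\big[(M_1z_a)(M_2^Tw_a)^T+(M_2z_a)(M_1^Tw_a)^T\big]P_2 .$$

Since $M_1$ is linear in $v$ and $M_2$ is linear in $s$, the right side is a sum of $2r$ terms applied to $vs^T$. Rank one matrices span $L(\mathbb R^n)$. Hence $R\Phi$ has length at most $2r$, where $R(X)=P_1XP_2$.

Put $Q=I-R$, so that

$$\Phi=R\Phi+\Phi R-R\Phi R+Q\Phi Q.$$

Because $\Phi R=(R\Phi)^*$, the first three operators contribute at most $6r$ terms. For the last one, note that

$$Q(X)=\sum_a w_a(X^Tw_a)^T+\sum_a(P_1Xz_a)z_a^T.$$

Thus $Q=\sum_{a=1}^{2r}\iota_a\pi_a$, where each $\pi_a$ is a term with values in $\mathbb R^n$ and each $\iota_a$ is a term defined on $\mathbb R^n$. The map $\pi_a\Phi\iota_b$ is linear on $\mathbb R^n$, so it is multiplication by a matrix. Each of the $4r^2$ operators $\iota_a(\pi_a\Phi\iota_b)\pi_b$ is therefore a single term, and their sum is $Q\Phi Q$. ∎

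The first half of this proof is the argument of Flanders [13] for spaces of matrices of bounded rank, carried to the second derivative. Derivatives of identities like (3.1) are used in the same way in work on partition rank [7], [17], and we claim no novelty for that device.

**Theorem 3.2:** Let $\lambda(S)$ be the least length of a Sylvester operator on $L(\mathbb R^n)$ whose null space is $S^\perp$. Then

$$\rho(S)\le\lambda(S)^2\qquad\text{and}\qquad\lambda(S)\le4\rho(S)^2+6\rho(S).$$

**Proof:** If $\Psi$ has length $k$ and null space $S^\perp$, then $\Psi^*\Psi$ is a weight for $S$ of length at most $k^2$. This gives the first inequality. Every weight for $S$ has null space $S^\perp$, so the second follows from Lemma 3.1. ∎

Neither bound involves $n$. A family of structures thus admits least change updates of bounded rank exactly when its normal spaces solve Sylvester equations of bounded length. For symmetry the equation is $X+X^T=0$. For a prescribed diagonal it is $D_tX-XD_t=0$, where $t$ has distinct components. The next lemma yields such an equation for any set of linear constraints.

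**Lemma 3.3:** For any nonzero matrix $G$, square or not, there is a Sylvester operator of length two whose null space is $\mathbb RG$.

**Proof:** After multiplying by nonsingular matrices on both sides, we may assume $G=\operatorname{diag}(I_k,0)$. If $k=1$, use $X\mapsto X-\varepsilon_1\varepsilon_1^TX\varepsilon_1\varepsilon_1^T$.

Let $k\ge2$. Form the table of numbers $f^TXg-\bar f^TX\bar g$, with its rows indexed by pairs $(f,\bar f)$ and its columns by pairs $(g,\bar g)$. Any such table is a Sylvester operator of length two. We use the following pairs.

- For $(f,\bar f)$, take $(\varepsilon_1,0)$, $(0,\varepsilon_k)$, and $(\varepsilon_i,\varepsilon_{i-1})$ for $2\le i\le k$. Also take both $(\varepsilon_i,0)$ and $(0,\varepsilon_i)$ for $i>k$.
- For $(g,\bar g)$, take $(\varepsilon_{j+1},\varepsilon_j)$ for $1\le j<k$, and $(\varepsilon_j,0)$ for $j>k$.

The pairs with indices greater than $k$ give zero exactly when $X$ vanishes outside its leading $k\times k$ block. The remaining equations say that this block is constant along diagonals and that its first and last rows vanish off the main diagonal. So the table is zero exactly when $X\in\mathbb RG$. ∎

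**Corollary 3.4:** If $\mathcal A$ is defined by $m$ linear equations, then $\rho(S)\le4^m$.

**Proof:** Let $G_1,\dots,G_l$ be a basis of $S^\perp$, so $l\le m$. Starting from the identity $\Psi_0$, suppose that $\Psi_i$ has length $2^i$ and null space $\operatorname{span}(G_1,\dots,G_i)$. Follow $\Psi_i$ by the operator of Lemma 3.3 for $G=\Psi_i(G_{i+1})\neq0$. The composition $\Psi_{i+1}$ has length $2^{i+1}$ and null space $\operatorname{span}(G_1,\dots,G_{i+1})$. Hence $\lambda(S)\le2^m$, and Theorem 3.2 applies. ∎

For example, a prescribed trace can be kept with corrections of rank at most 4.

## 4. Deriving optimal updates for prescribed entries

Let $Y$ be a 0–1 matrix whose zeros mark the prescribed entries, and put $K_i=\{j:Y^{ij}=0\}$. The parallel subspace $S_Y$ consists of the matrices that vanish wherever $Y$ does. We say that a matrix *has pattern* $Y$ if its zeros are exactly those of $Y$. Let $\mu(Y)$ be the least rank of a matrix with pattern $Y$, and let $\mu_+(Y)$ be the least rank of a nonnegative one.

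We begin with weights that act entry by entry.

**Lemma 4.1:** Let $W$ be nonnegative with pattern $Y$. Then $\Phi(M)=W\circ M$ is a weight for $S_Y$, and $\rho(\Phi)=\operatorname{rank}W$. The update is

$$A_+=A+D_vWD_s,\qquad v=D^+(y-As),\qquad D=D_{W(s\circ s)}. \tag{4.1}$$

**Proof:** We have $\Phi(vs^T)=D_vWD_s$ and $\mathcal P=D$. Apply Lemma 2.1. ∎

The choice $W=Y$ gives Schubert's update [19]. Entrywise weights were used for scaling by Bogle and Perkins [3]. Here we choose them to make the rank small.

**Theorem 4.2:**

(a) For every pattern, $\mu(Y)\le\rho(S_Y)\le\mu_+(Y)\le\tfrac12\mu(Y)(\mu(Y)+1)$.

(b) If $|K_i|\le d$ for all $i$, then the update (4.1) with

$$W^{ij}=\prod_{l\in K_i}(j-l)^2 \tag{4.2}$$

has rank at most $2d+1$.

(c) If $|K_i|\le d$ for all $i$ and $d\ge1$, there is also an entrywise weight with $\kappa(\Phi)\le3$ and $\rho(\Phi)\le\lceil66(d+1)\ln 2n\rceil$.

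**Proof:** (a) Let $\Phi$ be any weight. If $Y^{ij}=1$, the bilinear form $\Phi(vs^T)^{ij}$ is positive at $(v,s)=(\varepsilon_i,\varepsilon_j)$, so it is not identically zero. For almost all $(v,s)$, the matrix $\Phi(vs^T)$ therefore has pattern $Y$. This proves the first inequality. The second is Lemma 4.1. The third holds because the entrywise square of a matrix of rank $\mu$ has rank at most $\mu(\mu+1)/2$.

(b) The matrix $W$ is nonnegative with pattern $Y$. Each of its rows lists the values at $1,\dots,n$ of a polynomial of degree at most $2d$.

(c) Put $k=\lceil66(d+1)\ln2n\rceil$ and $p=1/(d+1)$. Form independent random sets $B_1,\dots,B_k$, each containing each column index independently with probability $p$. Let $p_i=p(1-p)^{|K_i|}$, which is at least $1/(e(d+1))$, and define

$$W^{ij}=\frac1{kp_i}\,\#\{a: j\in B_a,\ B_a\cap K_i=\emptyset\}.$$

Each $a$ contributes a matrix of rank at most one, and $W^{ij}=0$ for $j\in K_i$. For $j\notin K_i$, the count is binomial with mean $kp_i\ge24\ln2n$. By Chernoff's bound, $W^{ij}\notin[\frac12,\frac32]$ with probability at most $2e^{-kp_i/12}\le1/(2n^2)$. So with probability at least $\frac12$, all these entries lie in $[\frac12,\frac32]$. ∎

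The polynomials in (4.2) are those that show cyclic polytopes to be neighborly [14], and similar ones are used to bound sign rank [1]. The number $\mu(Y)$ is known as the nondeterministic rank [22]. The random sets in (c) are an idea from Bloom's hashing scheme [2].

The same weights serve when symmetry is required too. They also simplify the linear system for $v$, which for $W=Y$ is that of Marwil [16] and Toint [20].

**Corollary 4.3:** Let $Y$ be symmetric, and let $S$ consist of the symmetric matrices in $S_Y$. Let $W$ be symmetric and nonnegative, with pattern $Y$ and rank $k$. Then $\Phi(M)=\frac12W\circ(M+M^T)$ is a weight for $S$, and its update is

$$A_+=A+\tfrac12(D_vWD_s+D_sWD_v),\qquad \tfrac12(D+D_sWD_s)v=y-As. \tag{4.3}$$

The correction has rank at most $2k$. Given $W$ in factored form, a consistent system (4.3) can be solved in $O(nk^2)$ operations. If all $|K_i|\le d$, one can take $k\le4d+2$.

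**Proof:** The formulas follow from Lemma 2.1. If $D^{ii}=0$, then $W^{ij}s^j=0$ for all $j$, so row and column $i$ of the system vanish. What remains has the form $(D+UV^T)v=b$, where $D$ is nonsingular and $U,V$ have $k$ columns. Its solutions are $v=D^{-1}(b-Uz)$, where $z$ solves the $k\times k$ system $(I+V^TD^{-1}U)z=V^TD^{-1}b$. For the last statement, add the matrix (4.2) to its transpose. ∎

We now return to the unsymmetric problem. A general inner product may couple the entries in any way, so it might do better than (4.2). We first settle the case of the diagonal.

**Theorem 4.4:** If exactly the diagonal is prescribed and $n\ge3$, then $\rho(P_{S_Y})=n$ and $\rho(S_Y)=3$.

**Proof:** Here $Y$ is nonsingular, and $W^{ij}=(i-j)^2$ has rank at most 3. It remains to exclude a weight with $\rho(\Phi)\le2$.

Restrict $v$ and $s$ to their first three components. Let $C_{ij}(v,s)$ be the entries of the leading $3\times3$ block of $\Phi(vs^T)$, so that $C_{ii}=0$. The other six are combinations of the monomials $v^ks^l$ with $k\ne l$, and their coefficient matrix is positive definite. Hence they are linearly independent, and $v^is^j$ has a positive coefficient in $C_{ij}$. Since the block is singular,

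$$C_{12}C_{23}C_{31}=-C_{13}C_{21}C_{32}. \tag{4.4}$$

By unique factorization, an irreducible $C_{ij}$ would be proportional to a form on the other side, contrary to independence. So $C_{ij}=a_{ij}(v)b_{ij}(s)$ with linear factors. The factor $a_{ij}$ involves $v^i$, and $b_{ij}$ involves $s^j$. No monomial $v^ls^l$ occurs, so $a_{ij}$ omits $v^j$ and $b_{ij}$ omits $s^i$.

Suppose that $a_{ij}$ also involves $v^k$, where $k$ is the third index. It is proportional to a factor on the other side of (4.4). That factor involves both $v^i$ and $v^k$, so it must be $a_{kj}$. Then $b_{ij}$ and $b_{kj}$ are both multiples of $s^j$, and $C_{ij}$ is proportional to $C_{kj}$, a contradiction. Thus $a_{ij}$ is a multiple of $v^i$. In the same way, $b_{ij}$ is a multiple of $s^j$. Each $C_{ij}$ is then a positive multiple of $v^is^j$, which contradicts (4.4). ∎

For general $d$ we reduce the problem to one about a linear space $\mathcal H$ of symmetric $N\times N$ matrices. Put

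$$\delta(\mathcal H)=\max_s\ \dim\mathcal Hs,$$

and call $s$ *generic* if it attains the maximum. The generic vectors form a dense open set. The following fact is standard in the theory of locally linearly dependent operators [4].

**Lemma 4.5:** If $s$ is generic, $G\in\mathcal H$ and $Gs=0$, then the range of $G$ lies in $\mathcal Hs$.

**Proof:** Let $H_1s,\dots,H_\delta s$ be a basis of $\mathcal Hs$, and suppose that $Gx\notin\mathcal Hs$. For small $t\neq0$, the vectors $H_a(s+tx)$ and $G(s+tx)/t=Gx$ are independent. This contradicts the maximality of $\delta$. ∎

When many rows share a pattern, the coupling between rows can be removed.

**Lemma 4.6:** Select $N$ columns of $Y$, numbered $1,\dots,N$, and $T$ disjoint groups of at least $TN^2$ rows each. Suppose that within the selected columns, all rows of group $g$ have the same set $K(g)$ of prescribed positions. Let $\Phi$ be a weight for $S_Y$ with nonzero eigenvalues in $[1,\kappa]$. Then there are symmetric $N\times N$ matrices $H_1,\dots,H_T$ with

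$$\sum_{j\notin K(g)}(x^j)^2\ \le\ x^TH_gx\ \le\ \kappa\sum_{j\notin K(g)}(x^j)^2, \tag{4.5}$$

whose span $\mathcal H$ satisfies $\delta(\mathcal H)\le\rho(\Phi)$.

**Proof:** Choose unit vectors $v_1,\dots,v_T$ in turn, with $v_g$ supported on group $g$, so that

$$\langle\Phi(v_g\varepsilon_j^T),v_h\varepsilon_l^T\rangle=0\qquad(h<g,\ \ j,l\le N).$$

This is possible because fewer than $TN^2$ linear conditions are imposed on $v_g$. By self-adjointness, the relation then holds for all $h\ne g$.

Put $H_g^{jl}=\langle\Phi(v_g\varepsilon_j^T),v_g\varepsilon_l^T\rangle$, and regard $\mathbb R^N$ as a subspace of $\mathbb R^n$. Then $x^TH_gx=\langle\Phi(v_gx^T),v_gx^T\rangle$, and $\|P_{S_Y}(v_gx^T)\|_F^2$ is the sum in (4.5). This proves (4.5).

Finally, let $v=\sum_gv_g$ and $s\in\mathbb R^N$. Then $v_g^T\Phi(vs^T)\varepsilon_l=(H_gs)^l$. So the matrix with rows $(H_gs)^T$ has rank at most $\rho(\Phi)$. ∎

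The next lemma is the main step. Its difficulty is that $\delta(\mathcal H)$ may be much smaller than $\dim\mathcal H$.

**Lemma 4.7:** Let $N\ge4d^2+2d+1$. Suppose that for each $K\subset\{1,\dots,N\}$ with $|K|\le d$, the space $\mathcal H$ contains a positive semidefinite $H_K$ with null space $\operatorname{span}\{\varepsilon_j:j\in K\}$. Then $\delta(\mathcal H)\ge2d+1$.

**Proof:** We use induction on $d$, the case $d=0$ being clear. Let $d\ge1$, and suppose that $r=\delta(\mathcal H)\le2d$. Let $\mathcal H_0$ be the span of the members of $\mathcal H$ of rank at most $r$. Let $V$ be the sum of their ranges, and put $p=\dim(\mathcal H/\mathcal H_0)$.

We claim that $\dim V\le r^2$. Choose members $G_1,\dots,G_l$ of rank at most $r$ whose ranges sum to $V$, with no range contained in the sum of the earlier ones. For almost every $s$, each $G_as$ lies outside the sum of the earlier ranges. These vectors are then independent, so $l\le r$, and the claim follows. Since $H_\emptyset$ is nonsingular, the set

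$$\mathcal I=\{j:H_\emptyset\varepsilon_j\notin V\}$$

has at least $N-r^2\ge2d+1$ elements.

For generic $s$, Lemma 4.5 shows that the null space of the map $H\mapsto Hs$ lies in $\mathcal H_0$. Therefore

$$r=p+\dim\mathcal H_0s. \tag{4.6}$$

Suppose first that $\mathcal H_0\varepsilon_j\ne\{0\}$ for some $j\in\mathcal I$. Put

$$\mathcal H'=\{H\in\mathcal H:H\varepsilon_j=0\},\qquad \mathcal H_0'=\mathcal H'\cap\mathcal H_0.$$

Every member of $\mathcal H'+\mathcal H_0$ sends $\varepsilon_j$ into $V$, but $H_\emptyset$ does not. Hence $\dim(\mathcal H'/\mathcal H_0')\le p-1$. Also, for almost every $s$, some vector of $\mathcal H_0s$ has a nonzero $j$th component, while no vector of $\mathcal H_0's$ has one. Together with (4.6), these facts give

$$\dim\mathcal H's\le(p-1)+(\dim\mathcal H_0s-1)=r-2$$

for almost every $s$. So $\delta(\mathcal H')\le2d-2$. But after its zero $j$th row and column are deleted, $\mathcal H'$ satisfies the hypothesis for $d-1$, through the matrices $H_{K\cup\{j\}}$. This contradicts the induction hypothesis.

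Suppose instead that $\mathcal H_0\varepsilon_j=\{0\}$ for all $j\in\mathcal I$. The functionals $H\mapsto H^{jj}$, $j\in\mathcal I$, are then defined on $\mathcal H/\mathcal H_0$, which has dimension $p\le2d$. Any $2d+1$ of them satisfy a nontrivial relation $\sum\alpha_jH^{jj}=0$. After a change of sign, at most $d$ coefficients are negative and at least one is positive. For $K=\{j:\alpha_j<0\}$ we obtain $\sum\alpha_jH_K^{jj}>0$, again a contradiction. ∎

The last paragraph is the classical use of Radon's partition to limit the neighborliness of a polytope. The preceding case shows that matrices of low rank cannot be used to avoid that limit.

**Theorem 4.8:**

(a) For each $d$ and all sufficiently large $n$, there is a pattern with at most $d$ prescribed entries per row for which $\rho(S_Y)=2d+1$.

(b) Let $Y$ be obtained from a $q\times q$ pattern $Y_0$ by replacing each entry with a constant $b\times b$ block, where $b\ge q^3(q+1)^2$. Then $\rho(S_Y)=\mu_+(Y_0)$.

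(c) For each $n\ge2$ there is a pattern with at most one prescribed entry per row for which every weight satisfies

$$(9\kappa(\Phi))^{\rho(\Phi)}\ge\tfrac12\lfloor n^{1/4}\rfloor.$$

**Proof:** Weights may be rescaled, so Lemma 4.6 applies with $\kappa=\kappa(\Phi)$.

(a) Let $N=4d^2+2d+1$, and let $T$ be the number of subsets of $\{1,\dots,N\}$ with at most $d$ elements. For $n\ge T^2N^2$, use each such subset as $K_i$ in $TN^2$ rows, and prescribe nothing in the other rows. Lemmas 4.6 and 4.7 give $\rho(\Phi)\ge2d+1$ for every weight. Theorem 4.2(b) gives equality for one weight.

(b) Expanding a nonnegative matrix with pattern $Y_0$ into constant blocks shows that $\rho(S_Y)\le\mu_+(Y_0)\le q$. Let $\Phi$ attain $\rho(S_Y)$. Apply Lemma 4.6 to the $q$ block rows and to $q+1$ columns from each block column.

Take a generic $s$. Since $\dim\mathcal Hs\le q$, there is a nonzero $x_h\perp\mathcal Hs$ supported on the selected columns of block column $h$. By (4.5), the matrix $W^{gh}=x_h^TH_gx_h$ is nonnegative with pattern $Y_0$. By Lemma 4.5, the linear map $H\mapsto(x_h^THx_h)_h$ vanishes whenever $Hs=0$. So $\operatorname{rank}W\le\delta(\mathcal H)\le\rho(S_Y)$.

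(c) Let $N=\lfloor n^{1/4}\rfloor$. For each $j\le N$, use $K_i=\{j\}$ in $N^3$ rows, and prescribe nothing else. Let $r=\rho(\Phi)$, and take $H_1,\dots,H_N$ from Lemma 4.6. For a generic $s$, let $P$ be the orthogonal projector onto $(\mathcal Hs)^\perp$. By Lemma 4.5, the matrices $PH_jP$ lie in a space of dimension at most $r$. Their spectral norms are at most $\kappa$.

The numbers $\ell_j=\|\varepsilon_j-P\varepsilon_j\|_2^2$ sum to at most $r$. Hence at least $N-4\kappa r$ indices have $\ell_j\le1/(4\kappa)$. For such a $j$, any $l\ne j$, and $x=P\varepsilon_j$, (4.5) gives

$$x^TH_jx\le\kappa\ell_j\le\tfrac14,\qquad x^TH_lx\ge(1-\ell_j)^2\ge\tfrac9{16}.$$

The corresponding matrices $PH_jP$ are thus more than $\frac14$ apart in the spectral norm. Comparing volumes shows that there are at most $(1+8\kappa)^r$ of them. Therefore $N\le4\kappa r+(9\kappa)^r\le2(9\kappa)^r$. ∎

Part (b) says that entrywise weights are optimal among all inner products when the pattern consists of large blocks. Part (c) says that the logarithm in Theorem 4.2(c) cannot be removed.

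## 5. Applications of low rank least change updates

In the situation raised by McCord and Heath, the known entries need not be constant. They may be computed again at each iterate, and overwriting them is itself a change of high rank. We avoid this by extending the change to a matrix of low rank.

Suppose that $|K_i|\le d$ for all $i$. Define $\Lambda(M)^{ij}=p_i(j)$, where $p_i$ is the polynomial of degree less than $|K_i|$ that takes the value $M^{il}$ at each $l\in K_i$. If $K_i$ is empty, put $p_i=0$. The map $\Lambda$ is linear, uses only the known entries, and reproduces them. Its values have rank at most $d$. In the symmetric case we replace $\Lambda(M)$ by its symmetric part, which has rank at most $2d$.

Let $\Phi$ be the weight of Lemma 4.1, or of Corollary 4.3 if $J(x)$ and $Y$ are symmetric. Suppose that $W$ has rank $k$ and is given in factored form. For a fixed $\tau\ge0$, consider the iteration

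$$\begin{aligned}
s&=-A^{-1}F(x),\qquad x_+=x+s,\qquad y=F(x_+)-F(x),\\
\tilde A&=A+\Lambda\big(J(x_+)-J(x)\big),\\
A_+&=\tilde A+\Phi(vs^T),\qquad(\mathcal P+\tau s^Ts\,I)v=y-\tilde As.
\end{aligned} \tag{5.1}$$

If the known entries are constant and $\tau=0$, this is the exact least change update. If they vary, the secant equation can be inconsistent or nearly so, a difficulty studied by Dennis and Walker [12]. We then take $\tau>0$, which imposes that equation by a penalty rather than exactly.

**Theorem 5.1:** Let $F(x_*)=0$, let $J$ be Lipschitz continuous near $x_*$, and let $J_*=J(x_*)$ be nonsingular. Let $\tau>0$, or let $\tau=0$ with the known entries constant. Suppose that $A_0$ agrees with $J(x_0)$ in the known entries, and is symmetric in the symmetric case.

If $(x_0,A_0)$ is close enough to $(x_*,J_*)$, then (5.1) is well defined and either reaches $x_*$ or converges to it q-superlinearly. Every $A_\ell$ agrees with $J(x_\ell)$ in the known entries. Each $A_+-A$ has rank at most $k+d$, or $2(k+d)$ in the symmetric case. After an initial factorization, an iteration takes $O((k+d)n^2)$ arithmetic operations besides the evaluation of $F$ and of the known entries.

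**Proof:** The statements about entries and rank follow from the construction. The interpolation takes $O(nd^2)$ operations. The system for $v$ is diagonal, or diagonal plus rank $k$, and takes $O(nk^2)$. The QR factors are revised by $O(k+d)$ rank one changes at $O(n^2)$ each [15].

For convergence, put

$$\sigma=\max(\|x-x_*\|_2,\|x_+-x_*\|_2),\qquad \bar J=\int_0^1J(x+ts)\,dt,\qquad E=P_S(A-J_*).$$

Then $A-J_*=E+O(\|x-x_*\|_2)$, and $\tilde E=P_S(\tilde A-\bar J)$ equals $E+O(\sigma)$. Since $y=\bar Js$,

$$y-\tilde As=-\tilde Es+h,\qquad h=\big[(I-P_S)(\bar J-J(x_+))\big]s .$$

Here $h=O(\sigma\|s\|_2)$, and $h=0$ if the known entries are constant.

With $\Gamma$ as in Lemma 2.1, put $U=\Gamma^*(\Gamma\Gamma^*+\tau s^Ts\,I)^+$ and $\Theta=U\Gamma$. In the $\Phi$ inner product, $\Theta$ is self-adjoint and $0\preceq\Theta\preceq I$. For $\tau>0$ we have $\|U\|\le1/(2\sqrt\tau\,\|s\|_2)$. In either case $Uh=O(\sigma)$, and so

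$$E_+=(I-\Theta)E+O(\sigma). \tag{5.2}$$

Since $\|\Gamma\Gamma^*\|\le\|\Phi\|\,s^Ts$, we also have

$$\|(I-\Theta)E\|_\Phi^2\le\|E\|_\Phi^2-\langle\Theta E,E\rangle_\Phi\le\|E\|_\Phi^2-\frac{\|Es\|_2^2}{(\|\Phi\|+\tau)\,s^Ts}. \tag{5.3}$$

In particular, $\|E_+\|_\Phi\le\|E\|_\Phi+c\sigma$ for a constant $c$. We now use the bounded deterioration argument of [6]. A quasi-Newton step at least halves the error whenever $(x,A)$ is near enough to $(x_*,J_*)$. By induction, a sufficiently close start gives

$$\|x_\ell-x_*\|_2\le2^{-\ell}\|x_0-x_*\|_2,\qquad\|E_\ell\|_\Phi\le\|E_0\|_\Phi+2c\|x_0-x_*\|_2$$

for all $\ell$. Thus $\sum\sigma_\ell<\infty$. Squaring the norm in (5.2), using (5.3), and summing gives $\sum\|E_\ell s_\ell\|_2^2/\|s_\ell\|_2^2<\infty$. Hence

$$\|(A_\ell-J_*)s_\ell\|_2/\|s_\ell\|_2\to0.$$

For a convergent quasi-Newton iteration with $J_*$ nonsingular, this condition implies q-superlinear convergence [9, Theorem 2.2]. ∎

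With the weights (4.2), any $d\ge1$ computed entries per row can therefore be kept exactly at $O(dn^2)$ operations per iteration. For a computed diagonal the total change has rank at most 4, or at most 8 if symmetry is kept as well.

The saving has a price. The weights (4.2) can have $\kappa(\Phi)$ as large as about $n^{2d}$, and the neighborhood in Theorem 5.1 depends on the weight and on $\Lambda$. Theorem 4.2(c) controls the weight at the cost of a logarithmic factor in the rank, though our constant there is large. Theorem 4.8(c) shows that some such compromise is necessary. We have made no numerical experiments and do not claim a reduction in the number of iterations.

The technique is suited to Jacobians that are mostly unknown, or whose known part consists of a few blocks. It offers little for a narrow band. Any matrix whose pattern is a full band of half-width $b$ has a nonsingular triangular submatrix of order $n-b$, so Theorem 4.2(a) gives $\rho(S_Y)\ge n-b$. In that case a sparse factorization is the appropriate tool.

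Our lower bounds concern a fixed inner product, and they do not apply to one that is adapted to each step. We also do not know the optimal rank in Corollary 4.3, or whether the bound $4^m$ in Corollary 3.4 can be replaced by a polynomial in $m$.
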